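# Moment-Based Lagrangian Relaxation for Large-Scale Multi-Agent Planning with Random Consumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Planning for many agents that share resources becomes easier when no agent has much influence. Gordon et al. showed that if each of $n$ agents has influence $O(1/n)$, then Lagrangian relaxation with randomized rounding has error $O(n^{-1/2})$. Faster rates are known for deterministic consumption, for smooth costs, and under non-degeneracy or uniqueness conditions. We obtain faster rates for heterogeneous agents with independent random consumption and nondecreasing convex piecewise linear costs, without those conditions. For a fixed number of resources and bounded cost slopes, we give: (a) a polynomial-time algorithm with error $O(1/n)$ when agents execute their plans without communicating, provided local planners can respond to a price on variance; (b) a polynomial-time algorithm with expected error $O((\ln n/n)^{3/4})$ when a coordinator sees all outcomes and then repairs the joint plan once, provided initial plans and outcomes are listed explicitly; (c) a proof that the exponent $3/4$ is optimal unless NP = RP, already for two resources.**

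## I. Introduction

Services that route visitors, dispatch vehicles or schedule electrical loads must plan for many users who compete for capacity. The load that a user will place on the system is rarely known in advance. A visitor may skip an attraction, and a trip may take longer than expected. The operator pays for the congestion that actually occurs, so a good plan must account for fluctuations as well as averages.

Gordon et al. [1] proved that limited influence makes large planning problems tractable, with an error of order $n^{-1/2}$. For deterministic consumption, arguments based on the Shapley–Folkman lemma reduce the error to order $1/n$ [2], [3]. The argument of [1] survives when consumption is random, but these refinements do not. To our knowledge, $n^{-1/2}$ has remained the best rate for general heterogeneous agents with random consumption and nonsmooth costs.

We extend the guarantee of [1] to random consumption and improve its exponent. Our contributions are:

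(a) Error $O(1/n)$ relative to the best plan executed without communication (Theorem 1). The algorithm needs local planners that accept prices on means and variances. It runs in polynomial time when a bounded number of resources have random consumption. Any number of other resources is allowed.

(b) Expected error $O((\ln n/n)^{3/4})$ relative to the best coordinator that observes all outcomes and then makes one round of repairs (Theorem 2). Here the number of resources is fixed, initial plans and outcomes are listed, and repairs have deterministic effects.

(c) Hardness results (Theorem 3). Unless NP = RP, the exponent in (b) cannot be improved, and neither (a) nor (b) can be achieved with polynomial dependence on the number of random resources.

These rates display only the dependence on $n$. Both models contain the model of [1]. In that deterministic special case the rate $1/n$ is already known.

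## II. Background: Lagrangian Relaxation and Normal Couplings

The Subgradient Lagrangian Relaxation (SLR) algorithm of [1] holds back a *slack* $t$ of each of the $m$ resources. It adjusts resource prices until the averaged responses of the agents solve the relaxation to tolerance $\gamma$, and then rounds independently. Its main theorem gives, with probability $1-\delta$,

$$V(x)\ \ge\ V^*-\Delta/n-(\kappa m+1)t-\gamma, \tag{1}$$

where $\kappa$ and $\Delta$ measure the conditioning of the problem (Section IV). If each agent has influence $w$, the slack must be at least of order $w\sqrt n$. We reduce it to order $w$ in our first model and $wn^{1/4}$ in our second, up to logarithms and factors depending on $m$.

We use two results of Zaitsev. Let $S$ be a sum of independent mean-zero random vectors in $\mathbb R^d$, each of length at most 1. Let $G$ be a centered Gaussian with the same covariance as $S$.

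*Fact 1 ([4]):* There is an absolute constant $c$ such that, if $d=1$, some coupling has $\mathbb E\exp(|S-G|/c)\le c$.

*Fact 2 ([5]; see [6, Eq. 1.1]):* There is a constant $c_d$, depending only on $d$, such that for every $u>0$ some coupling has $\mathbb P(\|S-G\|_2>u)\le c_d e^{-u/c_d}$.

## III. Illustrative Domain

Suppose that $n$ visitors share one attraction whose capacity equals the expected demand. We measure each visitor's demand as a deviation from its mean, so an overload $y$ costs $y_+=\max(y,0)$. A visitor may *walk in*, with utility $0$ and demand $\pm w$ according to a fair coin. Alternatively the visitor may *book*, with utility $-w/n$ and demand exactly $0$.

The two plans have the same mean demand, so walking in is the unique best response to every resource price. Any method that chooses among such responses, however it rounds, therefore has value $-\Theta(w\sqrt n)$. If everyone books, the value is $-w$. With $w=1/n$ the loss is $\Theta(n^{-1/2})$. To do better we must change the relaxation itself.

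## IV. Multi-Agent Planning Problem

### A. Factored Structure

Agent $i$ chooses a plan $x_i$ from a finite set $X_i$. Given the plans, the outcomes of different agents are independent. Resource $j$ has a convex piecewise linear cost $f_j$ with slopes in $[0,L]$. (The proof in [1] also uses nondecreasing costs.) We consider two kinds of execution.

*1) Fixed execution:* Plan $a$ of agent $i$ has expected utility $c_i(a)$ and consumes a random amount $Y_{ij}(a)$ of resource $j$. A plan may be a policy for a local MDP. The value of a joint plan with slack $s$ is

$$V_s(x)=\sum_i c_i(x_i)-\sum_j\mathbb E f_j\Big(s+\sum_iY_{ij}(x_i)\Big).$$

*2) Execution with repair:* Plan $a$ leads to a random finite *menu* $\mathcal M_i(a)$. Each item $(u,y)\in\mathbb R\times\mathbb R^m$ of the menu gives the agent's total utility and consumption under one way of finishing. The coordinator sees all menus and picks one item from each:

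$$V_s(x)=\mathbb E\max_{(u_i,y_i)\in\mathcal M_i(x_i)}\Big[\sum_iu_i-\sum_jf_j\Big(s+\sum_iy_{ij}\Big)\Big].$$

In both cases we write $V=V_0$, $V_s^*=\max_xV_s(x)$ and $V^*=V_0^*$. The value $V_s^*$ is nonincreasing in $s$.

### B. Influence Limit

We assume that each agent's consumption of each resource always lies in $[-w,w]$. For fixed execution we also assume $|c_i(a)|\le w$. Under the scaling of [1], $w=O(1/n)$.

We call the problem *well conditioned* if

$$V_s^*\ge V^*-\kappa ms-\Delta/n\qquad\text{for }0\le s\le\epsilon_{\max}. \tag{2}$$

This is the condition of [1] restricted to equal slacks. It always holds with $\kappa=L$ and $\Delta=0$. When steep penalties stand in for hard constraints, $\kappa$ may be much smaller than $L$. Our slacks depend on $L$ only through its logarithm.

### C. Local Planners

For fixed execution, let $\mu_{ij}(a)$ and $v_{ij}(a)$ be the mean and variance of $Y_{ij}(a)$. Given prices $\lambda,\nu\ge0$, the planner of agent $i$ returns a maximizer of

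$$c_i(a)-\sum_j\lambda_j\mu_{ij}(a)-\sum_j\nu_jv_{ij}(a), \tag{3}$$

together with its utility, means and variances. For deterministic consumption this is the planner of [1]. Section III shows that prices on means alone do not suffice. We write $n_j$ for a known bound on the number of agents whose consumption of resource $j$ can be random.

For execution with repair, the plans and their finitely many outcomes are listed with their probabilities, and all data are rational. A menu may be listed, or it may be given by a planner that returns an item maximizing $u-\lambda^\top y$. The problem of [1] is the case of one plan and one outcome per agent.

## V. Moment Lagrangian Relaxation

A *mixed plan* $p$ assigns a probability $p_{ia}$ to plan $a$ of agent $i$. For any quantity $\phi_i(a)$ we write $\phi(p)=\sum_{i,a}p_{ia}\phi_i(a)$. A joint plan $x$ is a special case. By rescaling utilities, costs and consumption together, we take $w=1$.

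### A. Pricing Variance

For a standard normal $\zeta$, define

$$\psi_j(\mu,\sigma)=\mathbb Ef_j(\mu+\sigma\zeta).$$

This function is convex, and it is nondecreasing in $\mu$ and in $\sigma\ge0$. The natural estimate of the cost of resource $j$ is $\psi_j(\mu_j,\sqrt{v_j})$, but the square root destroys convexity. We replace it by a tangent, using $\sqrt v\le v/(2h)+h/2$.

Let $k_j=\max(1,\lceil n_j^{1/4}\rceil)$ and $\mathcal H=\prod_j\{1,4,9,\dots,k_j^2\}$. For each $h\in\mathcal H$ we maximize the concave function

$$U_h(p)=c(p)-\sum_j\psi_j\Big(\mu_j(p)+t_0,\ \frac{v_j(p)}{2h_j}+\frac{h_j}2\Big).$$

The parameters are

$$\theta=\ln(3+8Lm/\gamma),\qquad \rho=\sqrt{2\min(n,2m+1)\ln((2m+1)/\delta)},$$

$$t_0=\tfrac32\rho+(C_0+1)\theta,\qquad T=\lceil20Lmn^2/\gamma\rceil,$$

where $C_0$ is the absolute constant of Lemma 1. Fig. 1 shows the resulting algorithm, *Moment Lagrangian Relaxation* (MLR). Its inner loop is the Frank–Wolfe method [7]. For MLR we count arithmetic operations and evaluations of the normal density and distribution function at unit cost.

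```
for each h in H
    p ← any joint plan
    for k ← 0, ..., T−1
        (λ_j, ν_j) ← derivatives of −U_h in (μ_j, v_j) at p
        x_i ← maximizer of Eq. 3, for every agent i
        p ← p + (2/(k+2))·(x − p)
keep the final pair (h, p) with the largest U_h(p)
replace p by a vertex of the polytope of mixed plans that use
    only plans in its support and have the same c, μ and v
each agent draws x_i from p_i independently
```

Figure 1. MLR pseudocode

### B. Pricing the Repair Step

For execution with repair we also rescale payoffs so that $L=1$. Let $N\ge\max(n,3)$ be an integer precision parameter, and let $\ell=\ln N$. In this model, constants hidden in $O(\cdot)$ depend only on $m$.

Our slack will satisfy $t=O(N)$, and only the values of $f_j$ on $[-n,n+t]$ matter. We discard the linear pieces that are inactive there. Let $f_j^*$ be the convex conjugate of $f_j$. Then $F^*(\lambda)=\sum_jf_j^*(\lambda_j)$ is $O(N)$-Lipschitz on its domain, which is a box $\Lambda\subseteq[0,1]^m$. Let $\Gamma\subseteq\Lambda$ be a grid of mesh at most $N^{-4}$ with $O(N^{4m})$ points. We write $|\lambda|=\sum_j\lambda_j$.

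The value of a menu at price $\lambda$ is

$$g_{\mathcal M}(\lambda)=\max_{(u,y)\in\mathcal M}(u-\lambda^\top y).$$

We form a *reduced menu* $\mathcal M'$ by keeping one maximizer for each $\lambda\in\Gamma$. We then smooth its value:

$$\tilde g_{\mathcal M}(\lambda)=\max_{(u,y)\in\operatorname{conv}\mathcal M'}\Big[u-\lambda^\top y-\frac{\|y\|_2^2}{2N^2}\Big].$$

This function is convex and differentiable. Its gradient is minus the maximizing $y$, so it lies in $[-1,1]^m$ and is $N^2$-Lipschitz. Both value and gradient can be computed by convex quadratic programming.

Write $\tilde g_{ia}$ for the random function obtained from $\mathcal M_i(a)$, and define

$$\Phi_s(x)=\mathbb E\min_{\lambda\in\Gamma}\Big[F^*(\lambda)-s|\lambda|+\sum_i\tilde g_{ix_i}(\lambda)\Big].$$

### C. MLR with Repair

The quantity $\Phi_s$ depends on a whole random function. We model only its linear part as random. Given a *center* $z\in\Gamma$, split each function into its tangent at $z$ and a remainder:

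$$\tilde g_{ia}(\lambda)=\alpha_{ia}+\xi_{ia}^\top\lambda+r_{ia}(\lambda),\qquad 0\le r_{ia}(\lambda)\le2(|\lambda|+|z|)\quad(\lambda\in\Lambda). \tag{4}$$

Bars denote expectations, and $\Sigma_{ia}$ is the covariance matrix of $\xi_{ia}$. A subscript $p$ denotes the sum over $i$ and $a$ with weights $p_{ia}$. Thus $\bar g_p(\lambda)=\bar\alpha_p+\bar\xi_p^\top\lambda+\bar r_p(\lambda)$ is the expected total smoothed value.

For each integer $m\times m$ matrix $B$ with entries in $[-n,n]$, let $P_{z,B}$ be the polytope of mixed plans for which $\Sigma_p$ is within 1 of $B$ in every entry. If it is nonempty, pick one member $p_0$. Form a random vector $Z=Z_{z,B}$ as follows. Draw $m$ independent coordinates uniformly from the standard normal quantiles of orders $(k-\frac12)/N^3$, $1\le k\le N^3$. Multiply by $\Sigma_{p_0}^{1/2}$, and round each coordinate to an integer within distance 1.

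The vector $Z$ takes at most $N^{3m}$ values, all of size $O(\sqrt{n\ell})$. Fix $\tau=\Theta(\sqrt{n\ell}+\ell)$ with $\|Z\|_\infty\le\tau$ for all $z$ and $B$. Fix a rational $\eta\le\frac12$ with $\eta=\Theta(\sqrt{\ell/\tau})$. Our lower and upper surrogates are

$$\Psi_s^\pm(p)=\mathbb E\min_{\lambda\in\Gamma}\big[F^*(\lambda)-s|\lambda|+\bar g_p(\lambda)\pm\eta\,\bar r_p(\lambda)+Z^\top\lambda\big].$$

Let $b=O(\ell/\eta)$ be the integer supplied by Lemma 4, and put $s_1=2m+b$. The algorithm, MLR-R, has three steps.

1. Maximize $\Psi^-_{s_1}(p)-b|z|$ over all $z$, $B$ and $p\in P_{z,B}$.
2. Round $p$ to a joint plan $x$ by Lemma 3, using the statistics $(\bar\xi_{ia},\Sigma_{ia})$.
3. When the outcomes are known, choose items by Lemma 2, using the reduced menus and slack $2m$.

There are $N^{O(1)}$ pairs $(z,B)$. For each pair, the objective is an average of minima of linear functions of $p$, so Step 1 is a linear program of polynomial size.

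## VI. Theoretical Results

Both analyses compare our plan with the best plan for the problem with slack $t$. Eq. 2 then turns this comparison into a bound of the form of Eq. 1.

For MLR, the normal approximation, the tangent and the rounding each require a slack that does not grow with $n$. For MLR-R, the key point is that the remainders in Eq. 4 are nonnegative. At a suitable center, their total at the relevant prices is only about $\sqrt n$. A sum of bounded nonnegative terms of that size fluctuates by about $n^{1/4}$.

### A. Fixed Execution

*Lemma 1:* There is an absolute constant $C_0$ such that the following holds for every $\theta\ge1$. Let $x$ be a joint plan, let $s$ be real, and put $\mu=\mu_j(x)+s$ and $\sigma=\sqrt{v_j(x)}$. Then

$$\psi_j(\mu-C_0\theta,\sigma)-Le^{-\theta}\le\mathbb Ef_j\Big(s+\sum_iY_{ij}(x_i)\Big)\le\psi_j(\mu+C_0\theta,\sigma)+Le^{-\theta}. \tag{5}$$

Moreover, for all real $\mu$ and all $\sigma,d\ge0$,

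$$\psi_j(\mu,\sigma+d)\le\psi_j(\mu+d^2/2+\theta,\sigma)+Le^{-\theta}. \tag{6}$$

*Proof:* The slopes of $f_j$ lie in $[0,L]$, so

$$f_j(y+D)\le f_j(y+u)+L(D-u)_+$$

for all $y,D,u$. By Fact 1, the centered total consumption can be coupled with $\sigma\zeta$ so that their difference $D$ satisfies $\mathbb Ee^{|D|/(2c)}\le c$. Since $y_+\le e^y$, we get $\mathbb E(|D|-u)_+\le2c^2e^{-u/(2c)}$. This is at most $e^{-\theta}$ for $u=C_0\theta$, which proves both sides of Eq. 5.

For Eq. 6, take $D=d\zeta$ and $u=d^2/2+\theta$. Then $\mathbb E(D-u)_+\le\mathbb Ee^{D-u}=e^{-\theta}$. ■

*Theorem 1:* Consider fixed execution with influence limit $w$ and the planners of Eq. 3. For $\gamma>0$ and $0<\delta<1$, set

$$t=Cw\Big(\sqrt{\min(m,n)\ln(3m/\delta)}+\ln(2+Lmw/\gamma)\Big),$$

where $C$ is an absolute constant. With probability at least $1-\delta$, MLR returns a joint plan with

$$V(x)\ge V_t^*-t-\gamma.$$

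In particular, Eq. 1 holds with this $t$ whenever Eq. 2 holds and $t\le\epsilon_{\max}$. The number of planner calls is

$$O\Big(n\,\lceil Lmn^2w/\gamma\rceil\prod_j\max(1,\lceil n_j^{1/4}\rceil)\Big),$$

and the remaining work is polynomial in this number and the input size.

*Proof:* Take $w=1$.

*Solving the relaxation.* Each $f_j$ is an affine function plus a nonnegative combination of hinges $(y-y_0)_+$ of total weight at most $L$. For one hinge, the Hessian of its normal average at $(\mu,\sigma)$ is

$$\frac{\varphi(u)}\sigma\begin{pmatrix}1&u\\u&u^2\end{pmatrix},\qquad u=\frac{y_0-\mu}\sigma,$$

where $\varphi$ is the normal density. Since $(1+u^2)\varphi(u)<\frac12$, the Hessian of $\psi_j$ has norm at most $L$ when $\sigma\ge\frac12$.

Between two mixed plans, the arguments of $\psi_j$ in $U_h$ change by at most $2n$ and $n/2$. So the second derivative of $U_h$ along any segment, parametrized by $[0,1]$, is at most $5Lmn^2$ in absolute value. After $T$ steps, the Frank–Wolfe error is at most twice such a bound divided by $T+2$ [7, Theorem 1]. This is at most $\gamma/2$. The retained pair therefore satisfies

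$$U_h(p)\ge\max_{h',p'}U_{h'}(p')-\gamma/2. \tag{7}$$

*Comparing with the optimum.* Let $t_1=t_0+2+(C_0+1)\theta$. For large enough $C$ we have $\rho\le t_1\le t$. Let $x^*$ attain $V_{t_1}^*$, and put $\sigma_j=\sqrt{v_j(x^*)}\le\sqrt{n_j}$.

For each $j$, let $k=\max(1,\lceil\sqrt{\sigma_j}\rceil)$ and $h_j^*=k^2$. Then $h^*\in\mathcal H$ and $0\le h_j^*-\sigma_j\le2k$, so

$$\frac{\sigma_j^2}{2h_j^*}+\frac{h_j^*}2=\sigma_j+\frac{(h_j^*-\sigma_j)^2}{2h_j^*}\le\sigma_j+2.$$

Apply Eq. 6 with $d=2$, and then the left side of Eq. 5 with $s=t_1$. This gives

$$U_{h^*}(x^*)\ge V_{t_1}^*-2Lme^{-\theta}. \tag{8}$$

*Rounding.* The polytope in Fig. 1 is defined by nonnegativity and $n+2m+1$ equations. A vertex has at most that many nonzero entries, so at most $\min(n,2m+1)$ agents randomize. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$c(x)\ge c(p)-\rho,\qquad\mu_j(x)\le\mu_j(p)+\rho,\qquad v_j(x)\le v_j(p)+\rho\quad\forall j.$$

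On this event, the right side of Eq. 5 and Eq. 6 with $d=\sqrt\rho$ give

$$\mathbb Ef_j\Big(\sum_iY_{ij}(x_i)\Big)\le\psi_j\Big(\mu_j(p)+t_0,\sqrt{v_j(p)}\Big)+2Le^{-\theta}.$$

The tangent lies above the square root, so $V(x)\ge U_h(p)-\rho-2Lme^{-\theta}$. Combining this with Eqs. 7–8 and $4Lme^{-\theta}\le\gamma/2$ proves the bound. There are $O(nT|\mathcal H|)$ planner calls, and finding the vertex is a linear program over the returned plans. ■

### B. Execution with Repair

The first lemma is the classical Shapley–Folkman argument.

*Lemma 2:* Fix menus $\mathcal M_i$ and a slack $s$. If each agent may choose from the convex hull of its menu, the optimal payoff is

$$\min_{\lambda\in\Lambda}\Big[F^*(\lambda)-s|\lambda|+\sum_ig_{\mathcal M_i}(\lambda)\Big]. \tag{9}$$

For listed menus, we can find in polynomial time a choice of items with at least the utility of an optimal relaxed solution, and with total consumption within $2mw$ of that solution's in every coordinate.

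*Proof:* Substitute $f_j(y)=\max_{\lambda_j}[\lambda_jy-f_j^*(\lambda_j)]$ and apply the minimax theorem to obtain Eq. 9. Now fix the total consumption of an optimal solution, and take a vertex that maximizes utility. At most $m$ agents mix. Give each of them the item of highest utility in its support. ■

For $0\le s\le t$, the function minimized in Eq. 9 is $O(N)$-Lipschitz. On $\Gamma$ it is the same for full and reduced menus, and smoothing changes it by at most $nm/(2N^2)$. Since the costs are nondecreasing, Lemma 2 gives

$$V_t(x)\le\Phi_t(x)+O(1/N),\qquad\mathbb E[\text{payoff of Step 3}\mid x]\ge\Phi_{2m}(x)-O(1/N). \tag{10}$$

Next we need a rounding that nearly preserves a few statistics and keeps all nonnegative sums concentrated. We use a random walk in the style of [8], analyzed by a concave estimator as in [9].

*Lemma 3:* Let $\phi_i(a)\in[-1,1]^d$ and $k=d+1$. A mixed plan $p$ can be rounded in randomized polynomial time to a joint plan $x$ such that:

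(i) $\mathbb P(x_i=a)=p_{ia}$;

(ii) $\|\phi(x)-\phi(p)\|_\infty\le2d$ always;

(iii) for all positive numbers $q_{ia}$,

$$\mathbb E\prod_iq_{ix_i}^{1/k}\le\prod_i\Big(\sum_ap_{ia}q_{ia}\Big)^{1/k}.$$

*Proof:* While at least $k$ agents mix, select $k$ of them and two plans in the support of each. Transferring probability within these pairs gives $k>d$ degrees of freedom, so some nonzero direction preserves $\phi(p)$. The mixed plans on this line form a segment with $p$ in its interior. Move to one of its endpoints at random, keeping the mean equal to $p$. Each move shrinks the support.

When at most $d$ mixing agents remain, round them one at a time according to their current probabilities. Every step preserves the mean, which proves (i). Only these last agents change $\phi$, which proves (ii).

Each step changes at most $k$ factors on the right side of (iii). A product of at most $k$ positive affine functions, each raised to the power $1/k$, is concave. So the expectation of that product never increases, and (iii) follows. ■

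*Lemma 4:* There is an integer $b=O(\ell/\eta)$, independent of $z$, $B$ and $p$, with the following property. If $p\in P_{z,B}$ is rounded to $x$ as in Step 2, then for every $s$,

$$\Psi^-_{s+b}(p)-b|z|-O(1/N)\ \le\ \mathbb E\Phi_s(x)\ \le\ \Psi^+_{s-b}(p)+b|z|+O(1/N).$$

*Proof:* Here $k=m^2+m+1$. We treat the remainders first and the linear parts second.

*Remainders.* Let $R(\lambda)=\sum_ir_{ix_i}(\lambda)$, and fix $\lambda\in\Gamma$. If $|\lambda|+|z|=0$, all remainders vanish. Otherwise put $\vartheta=\eta/(2|\lambda|+2|z|)$, so that $0\le\vartheta r_{ia}(\lambda)\le\eta$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$q_{ia}:=\mathbb Ee^{\pm\vartheta r_{ia}(\lambda)}\le1+\vartheta(\eta\pm1)\bar r_{ia}(\lambda).$$

Given $x$, independence and Jensen's inequality bound the expectation of $e^{\pm\vartheta R(\lambda)/k}$ by $\prod_iq_{ix_i}^{1/k}$. Lemma 3(iii) then yields

$$\mathbb Ee^{\vartheta X/k}\le1,\qquad\text{where }X=\pm\big(R(\lambda)-\bar r_p(\lambda)\big)-\eta\bar r_p(\lambda).$$

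Let $\omega=\ln(N^2|\Gamma|)=O(\ell)$. Since $k/\vartheta=O(N)$,

$$\mathbb E(X-k\omega/\vartheta)_+\le(k/\vartheta)e^{-\omega}=O\big(1/(N|\Gamma|)\big).$$

Let $\mathcal E$ be the sum of these positive parts over both signs and all $\lambda\in\Gamma$, and let $b_0=2k\omega/\eta$. Then $\mathbb E\mathcal E=O(1/N)$, and

$$|R(\lambda)-\bar r_p(\lambda)|\le\eta\bar r_p(\lambda)+b_0(|\lambda|+|z|)+\mathcal E\qquad\forall\lambda\in\Gamma. \tag{11}$$

*Linear parts.* Call two random vectors $A,A'$ *close* if some coupling has $\mathbb E(\|A-A'\|_\infty-b_1)_+=O(1/N)$ with $b_1=O(\ell)$. By gluing couplings, closeness passes along any chain of bounded length. We claim that $\xi=\sum_i\xi_{ix_i}$ is close to $\bar\xi_p+Z$. Condition on $x$ and use the following chain.

- By Lemma 3(ii), $\bar\xi_x-\bar\xi_p$ and $\Sigma_x-\Sigma_{p_0}$ have entries $O(1)$.
- By Fact 2, $\xi-\bar\xi_x$ can be coupled with $\mathcal N(0,\Sigma_x)$ so that their distance is $O(\ell)$ except with probability $N^{-4}$. Both have second moment $O(n)$, so they are close by the Cauchy–Schwarz inequality.
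- For a large enough constant $C'$, the law $\mathcal N(0,\Sigma_{p_0}+C'I)$ arises from either $\mathcal N(0,\Sigma_x)$ or $\mathcal N(0,\Sigma_{p_0})$ by adding an independent Gaussian of bounded covariance. So the latter two are close.
- Replacing a standard normal by the central quantile of its cell, among $N^3$ equally likely cells, moves it by $O(\sqrt\ell/N^3)$ in expectation. So $\mathcal N(0,\Sigma_{p_0})$ is close to $Z$.

The constants are uniform in $x$, which proves the claim.

*Combining the parts.* Substitute Eq. 4 into $\Phi_s$. The intercepts come out of the minimum and have total mean $\bar\alpha_p$ by Lemma 3(i). Eq. 11 gives

$$\mathbb E\Phi_s(x)\ge\bar\alpha_p+\mathbb E\min_{\lambda\in\Gamma}\big[F^*(\lambda)-(s+b_0)|\lambda|+(1-\eta)\bar r_p(\lambda)+\xi^\top\lambda\big]-b_0|z|-O(1/N).$$

Because $\Gamma\subseteq[0,1]^m$, this minimum is nondecreasing and 1-Lipschitz in each coordinate of $\xi$. We may therefore replace $\xi$ by $\bar\xi_p+Z-b_1\mathbf 1$ at a cost of $O(1/N)$. This proves the lower bound for any integer $b\ge b_0+b_1$. The upper bound follows from the other side of Eq. 11 and the replacement $\bar\xi_p+Z+b_1\mathbf 1$. ■

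It remains to show that the two surrogates nearly agree at some center. We use the price that would prevail if resources were somewhat more plentiful.

*Lemma 5:* Let $s_2=s_1+12\eta\tau+6b$. For every joint plan $x$ there are $z$ and $B$ with $x\in P_{z,B}$ and

$$\Psi^+_{s_2}(x)+b|z|\le\Psi^-_{s_1}(x)-b|z|+O(1/N).$$

*Proof:* Put $A(\lambda)=F^*(\lambda)+(2\tau-s_1)|\lambda|$ and $G=A+\bar g_x$. Both are convex, and neither depends on a center. Let $\lambda^*$ minimize $G$ on $\Lambda$. First-order optimality gives

$$A(\lambda)-A(\lambda^*)+\nabla\bar g_x(\lambda^*)^\top(\lambda-\lambda^*)\ge0\qquad\forall\lambda\in\Lambda.$$

Let $z$ be a grid point nearest to $\lambda^*$, and obtain $B$ by rounding the entries of $\Sigma_x$. The functions $A$ and $\bar g_x$ are $O(N)$-Lipschitz, and $\nabla\bar g_x$ is $N^3$-Lipschitz. Replacing $\lambda^*$ by $z$ therefore changes the left side by $O(1/N)$. After the replacement it equals $G(\lambda)-G(z)-\bar r_x(\lambda)$. Hence

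$$\bar r_x(\lambda)\le G(\lambda)-G(z)+O(1/N). \tag{12}$$

Fix a value of $Z$. The function minimized in $\Psi^-_{s_1}(x)$ is

$$G(\lambda)-\eta\bar r_x(\lambda)-(2\tau\mathbf 1-Z)^\top\lambda.$$

Let $\hat\lambda\in\Gamma$ be a minimizer, and compare it with $z$, where the remainder is zero. The coordinates of $2\tau\mathbf 1-Z$ lie in $[\tau,3\tau]$, so

$$G(\hat\lambda)-G(z)-\eta\bar r_x(\hat\lambda)\le3\tau|\hat\lambda|-\tau|z|.$$

By Eq. 12 and $\eta\le\frac12$,

$$\tfrac12\bar r_x(\hat\lambda)+\tau|z|\le3\tau|\hat\lambda|+O(1/N).$$

Both terms on the left are nonnegative, and $b=O(\tau)$. Bounding each term separately gives

$$2\eta\bar r_x(\hat\lambda)+2b|z|\le(s_2-s_1)|\hat\lambda|+O(1/N).$$

Now evaluate the function minimized in $\Psi^+_{s_2}(x)$ at $\hat\lambda$. It equals the minimum in $\Psi^-_{s_1}(x)$ plus $2\eta\bar r_x(\hat\lambda)-(s_2-s_1)|\hat\lambda|$, and this added term is at most $-2b|z|+O(1/N)$. Averaging over $Z$ completes the proof. ■

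*Theorem 2:* Fix $m$. Consider execution with repair, with consumption limit $w$ and input as in Section IV-C. For $\gamma>0$, set

$$\ell_0=\ln(n+2+Lw/\gamma),\qquad t=C_mw\big(n^{1/4}\ell_0^{3/4}+\ell_0\big),$$

where $C_m$ depends only on $m$. The time and planner calls used by MLR-R are polynomial in the input size and $Lw/\gamma$. Its payoff, in expectation over its own randomness and the outcomes, is at least $V_t^*-\gamma$. If Eq. 2 holds and $t\le\epsilon_{\max}$, the expected payoff is therefore at least

$$V^*-\Delta/n-\kappa mt-\gamma.$$

*Proof:* Work with $w=L=1$. It suffices to prove the bound for

$$t=s_2+b=2m+8b+12\eta\tau=O(\sqrt{\ell\tau})=O(n^{1/4}\ell^{3/4}+\ell).$$

Let $x^*$ attain $V_t^*$, and let $(z^*,B^*)$ be its pair from Lemma 5. Let $(z,B,p)$ be the maximizer in Step 1. Each surrogate below uses its own pair. Up to an additive $O(1/N)$ in each line,

$$\begin{aligned}
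\mathbb E[\text{payoff}]&\ge\mathbb E\Phi_{2m}(x)&&\text{by Eq. 10}\\
&\ge\Psi^-_{s_1}(p)-b|z|&&\text{by Lemma 4}\\
&\ge\Psi^-_{s_1}(x^*)-b|z^*|&&\text{by Step 1}\\
&\ge\Psi^+_{s_2}(x^*)+b|z^*|&&\text{by Lemma 5}\\
&\ge\Phi_t(x^*)&&\text{by Lemma 4}\\
&\ge V_t^*&&\text{by Eq. 10.}
\end{aligned}$$

The second use of Lemma 4 is valid because rounding leaves $x^*$ unchanged. In the original units, the accumulated error is $O(Lw/N)$. Taking $N$ to be a large enough constant multiple of $\lceil n+2+Lw/\gamma\rceil$ makes it at most $\gamma$ and gives $\ell=O(\ell_0)$. The running time follows from Sections V-B and V-C and Lemmas 2–3. ■

*Corollary 1:* Suppose that $w=O(1/n)$, that $m$ is fixed, that $L$ is at most polynomial in $n$, and that Eq. 2 holds with fixed $\kappa,\Delta$ and $\epsilon_{\max}>0$. In their respective models, both algorithms run in polynomial time. MLR has error $O(\ln(2+L)/n)$ with any fixed probability less than 1. MLR-R has expected error $O((\ln n/n)^{3/4})$.

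*Proof:* Take $\gamma=1/n$ in Theorems 1 and 2. Both slacks tend to zero, so they are at most $\epsilon_{\max}$ for large $n$. ■

## VII. Hardness Results

In this section we take $w=L=1$, so Eq. 2 holds with $\kappa=1$ and $\Delta=0$. Errors must be divided by $n$ to compare them with Corollary 1.

The order $w$ in Theorem 1 cannot be improved by any method that uses only plans returned by the planners. Let $f(y)=y_+$, and let all agents but one be idle. Give that agent three deterministic plans, with utility and consumption $(0,-1)$, $(1,1)$ and $(\frac14,0)$. The third plan beats the others by $\frac14$, but it is not a best response to any price.

The next result applies to all polynomial-time algorithms.

*Theorem 3:* Fix $0<\varepsilon<\frac14$. Unless NP = RP, neither of the following can be done in randomized polynomial time, even for listed inputs with $w=L=1$ and utilities in $[-1,1]$.

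(a) For execution with repair and $m=2$, find $x$ with $\mathbb EV(x)\ge V^*-n^{1/4-\varepsilon}$. This holds even if each agent has a bounded number of plans, outcomes and menu items.

(b) For fixed execution and $m\le n^\varepsilon$, find $x$ with $\mathbb EV(x)\ge V^*-n^{1/2-\varepsilon}$.

*Proof:* We reduce from Exact Cover by 3-Sets, which is NP-complete when every element lies in at most three triples [10]. Let $E$ be the ground set, and number the triples $1,\dots,K$. We may assume that every element lies in some triple. By taking disjoint copies, we may also assume that $K$ is large and even. Let $M=K^{2c}$ for an integer $c\ge2$ depending only on $\varepsilon$.

Create $M$ *workers* for each element. A worker's plan is a triple containing its element. Let $d_k\le3M$ be the number of workers that choose triple $k$, and set

$$Q(x)=\sum_k\sqrt{d_k/M},\qquad Q_0=|E|/\sqrt3.$$

By concavity, $Q$ has a minimizer in which all workers of each element agree. Then each $d_k/M$ lies in $\{0,1,2,3\}$. The quantity $\sqrt d-d/\sqrt3$ is zero for $d=0,3$ and exceeds $\frac14$ for $d=1,2$. So $\min Q=Q_0$ if there is an exact cover, and $\min Q>Q_0+\frac14$ otherwise.

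We will construct instances in which, uniformly in $x$,

$$V(x)=\text{const}-A\big(Q(x)+O(1/K)\big). \tag{13}$$

Suppose that an algorithm has expected error at most $A/32$. By Markov's inequality, its error is at most $A/16$ with probability at least $\frac12$. If there is an exact cover, it then finds $x$ with $Q(x)<Q_0+\frac18$. Evaluating $Q(x)$ to constant accuracy gives an RP algorithm for exact cover.

We write $\beta(d)=\sqrt{2d/\pi}+O(1)$ for the expected absolute value of a sum of $d$ independent fair signs.

*Part (b).* Use $K$ resources with costs $y_+$, and set all utilities to zero. A worker that chooses $k$ consumes a fair sign of resource $k$. Then $V(x)=-\frac12\sum_k\beta(d_k)$, so Eq. 13 holds with $A=\sqrt{M/(2\pi)}$. Since $M\le n\le3KM$, a large enough $c$ gives $m\le n^\varepsilon$ and $n^{1/2-\varepsilon}=o(A)$.

*Part (a): construction.* We let the random price of the first resource select a triple, and the second resource measure that triple's risk. We normalize at the end. Set $W=K^4M$ and $D=K^2W$, and use the costs

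$$f_1(y)=\sum_{k=0}^K(y-kW)_+,\qquad f_2(y)=|y|.$$

Add $D^2$ agents with no choices and zero utility, each consuming a fair sign of resource 1. Let $S$ be their total. For $\chi=\pm1$, define menus of items $(u,y_1,y_2)$ by

$$\mathcal B_k(\chi)=\{(-2k,-2,0),\ (2k,2,0),\ (1,0,\chi)\},\qquad\mathcal B_k^0=\tfrac12\mathcal B_k(1)+\tfrac12\mathcal B_k(-1),$$

where sums of menus are Minkowski sums. A worker's menu has one summand for each triple $k$ containing its element. The summand is $\mathcal B_k(\chi)$, with a fresh fair sign $\chi$, if the worker chose $k$. Otherwise it is $\mathcal B_k^0$.

Let $V(x\mid S)$ be the expected optimal payoff given $S$. Let $J(S)$ be the optimal payoff when every summand is replaced by the corresponding $\mathcal B_k^0$. It does not depend on $x$.

*Typical values of $S$.* There are $3KM$ summands, so the workers' total use of resource 1 lies in $[-6KM,6KM]$. Say that $S$ has *type* $k\in\{0,\dots,K+1\}$ if $f_1$ has constant slope $k$ on $[S-6KM,S+6KM]$.

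In that case the items of $\mathcal B_{k'}(\chi)$ have net utilities $u-ky_1$ equal to $2(k-k')$, $2(k'-k)$ and $1$. The best is the third item if $k'=k$, and one of the first two otherwise. Any other choice loses at least 1 in net utility and changes $y_2$ by at most 1. The same holds, scaled by $\frac12$, in each half of $\mathcal B_{k'}^0$.

It is therefore optimal to maximize net utility in every summand. The total use of resource 2 is then the sum of the $d_k$ signs of the workers that chose $k$. With $d_0=d_{K+1}=0$, we obtain

$$V(x\mid S)=J(S)-\beta(d_k). \tag{14}$$

*Other values of $S$.* We have $g_{\mathcal B_k(\chi)}=g_{\mathcal B_k^0}+\chi\phi_k$, where $\phi_k=\frac12(g_{\mathcal B_k(1)}-g_{\mathcal B_k(-1)})$ and $|\phi_k(\lambda)|\le|\lambda_2|\le1$. Menu values add under Minkowski sums. So the relaxed values in Eq. 9 for the actual menus and for those defining $J$ differ by at most $\sum_k\beta(d_k)$ in expectation.

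By Lemma 2, whose proof does not use monotonicity, each relaxed value is within $O(K)$ of the corresponding optimal payoff. Hence, for every $S$,

$$|V(x\mid S)-J(S)|=O(K\sqrt M). \tag{15}$$

*Averaging over $S$.* The variable $S$ is even, and its largest atom is $\pi_0=\mathbb P(S=0)=\Theta(1/D)$. For even $s$ with $0\le s\le KW$,

$$\frac{\mathbb P(S=s)}{\pi_0}=\prod_{i=1}^{s/2}\Big(1-\frac{2i-1}{D^2/2+i}\Big)\ge1-\frac{s^2}{D^2}\ge1-K^{-2}.$$

Put $q=\pi_0W/2=\Theta(K^{-2})$. Only $O(K^2M)$ values of $S$ have no type, and their total probability is $O(q/K^2)$. Each of the types $1,\dots,K$ has probability $q(1+O(K^{-2}))$. By Eqs. 14–15,

$$V(x)=\mathbb EJ(S)-q\sum_k\beta(d_k)+O(q\sqrt M/K).$$

This is Eq. 13 with $A=q\sqrt{2M/\pi}$.

*Normalization.* Replace $f_2$ by $2y_+$ and add $y_2$ to the utility of every item. This changes no payoff. Then divide consumption by 6 and payoffs by $6(K+1)$. The instance now has $w=L=1$ and utilities in $[-1,1]$, with $A=\Theta(K^{c-3})$ and $n\le2K^{4c+12}$. If $4\varepsilon(c+3)>6$, then $n^{1/4-\varepsilon}=o(A)$, as required. ■

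Part (b) also applies to execution with repair, by taking menus with one item.

## VIII. Related Work

The planning model, the influence limit and the use of slack come from Gordon et al. [1]. For deterministic problems, gaps of order $1/n$ go back to Aubin and Ekeland [2], and algorithmic versions include [3], [11], [12]. Randomizing only the few agents left by the Shapley–Folkman lemma is also known; see, for example, [13]. These methods compare against the relaxation in mean consumption, which can be loose by order $n^{-1/2}$ in our models.

For stochastic agents, Séguret et al. [14] obtain error $O(1/n)$ when the coupling cost is smooth, which excludes hinge costs. Brown and Zhang [15] treat heterogeneous weakly coupled MDPs, with error $O(n^{-1/2})$ in general and a faster rate under non-degeneracy. The closest work is that of Yan, Wang and Ying [16]. They use a Gaussian approximation to reach error $\tilde O(1/n)$ for identical restless bandits whose relaxation has a unique solution, and they hold the covariance fixed at that solution. We allow all agents to differ, assume no uniqueness, and optimize over the covariance. Theorem 3(a) shows that, unless NP = RP, their rate cannot be reached at this level of generality. On the other hand, [15] and [16] allow several rounds of central observation and replanning, and Theorem 2 allows one.

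Several of our tools have precedents. Nikolova [17] reduces objectives in the mean and standard deviation to linear oracles. De [18] uses limit theorems and enumeration of moments for stochastic knapsack. Bansal [19] gives a more general combination of iterated rounding and concentration than Lemma 3. Concave functions of loads underlie the hardness of minimum entropy orientations [20], and exact two-stage stochastic programming is known to be #P-hard [21]. To our knowledge, the guarantees of Theorems 1 and 2 for random consumption, and the matching exponent in Theorem 3(a), are new.

## References

[1] G. J. Gordon, P. Varakantham, W. Yeoh, H. C. Lau, A. S. Aravamudhan, and S.-F. Cheng, "Lagrangian relaxation for large-scale multi-agent planning," in *Proceedings of IAT*, 2012.

[2] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, 1976.

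[3] R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, 2016.

[4] A. Yu. Zaitsev, "Estimates of transport distance in the central limit theorem," arXiv:2511.02033, 2025.

[5] A. Yu. Zaitsev, "Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments," *Theory of Probability and Its Applications*, vol. 31, 1987.

[6] P. Berthet and D. M. Mason, "Revisiting two strong approximation results of Dudley and Philipp," in *High Dimensional Probability*, IMS Lecture Notes–Monograph Series, vol. 51, 2006, pp. 155–172.

[7] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proceedings of ICML*, 2013.

[8] B. Saha and A. Srinivasan, "A new approximation technique for resource-allocation problems," in *Proceedings of ICS*, 2010.

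[9] N. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," in *Proceedings of SODA*, 2014.

[10] M. Garey and D. Johnson, *Computers and Intractability*. Freeman, 1979, Problem SP2.

[11] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, 2016.

[12] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Séguret, and F. Bach, "Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints," arXiv:2602.06637, 2026.

[13] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective," arXiv:2601.19003, 2026.

[14] A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane, and V. Trovato, "Decomposition of convex high dimensional aggregative stochastic control problems," arXiv:2008.09827, 2020.

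[15] D. B. Brown and J. Zhang, "Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation," *Operations Research*, doi:10.1287/opre.2022.0601.

[16] C. Yan, W. Wang, and L. Ying, "Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

[17] E. Nikolova, "Approximation algorithms for reliable stochastic combinatorial optimization," in *Proceedings of APPROX*, 2010.

[18] A. De, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack," in *Proceedings of SODA*, 2018.

[19] N. Bansal, "On a generalization of iterated and randomized rounding," in *Proceedings of STOC*, 2019.

[20] J. Cardinal, S. Fiorini, and G. Joret, "Minimum entropy orientations," *Operations Research Letters*, vol. 36, 2008.

[21] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Mathematical Programming*, vol. 106, 2006.
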